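\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LSH}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}

\title{Testing and Constructing Approximate\\ Locality Sensitive Hashes from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berman and Blaschko pointed out that supermodularity can be tested approximately at a cost independent of the size of the domain, and that no such test was known for locality sensitive hashability (LSHability). We give one, and determine its query complexity up to logarithmic factors.
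Take any similarity on a finite domain, and average all errors over two independent points from an arbitrary distribution. We prove that $k$ random points determine the $\ell_1$ distance to the LSHable similarities with expected error $O(\sqrt{\bar s/k}\,\log^2 k)$, where $\bar s$ is the mean similarity. Up to logarithmic factors this rate is optimal for every order of $\bar s$ between $1/k$ and $1$. It gives relative error guarantees when most pairs are dissimilar.
With no assumption on $\bar s$, testing LSHability in the $\ell_p$ sense, $1\le p\le2$, takes $\tilde\Theta(\eps^{-4})$ queries. The lower bound holds for adaptive testers with two-sided error and, under the uniform distribution on singletons, even for metric supermodular similarities.
Finally, we turn any similarity oracle into a hash family whose average error is within $\eps$ of the best possible. For $\eps\le\bar s$, hashing a point takes $\tilde O(\bar s/\eps^2)$ queries, after preprocessing that is exponential in $\poly(1/\eps)$ but independent of the domain size.
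\end{abstract}

\section{Introduction}

A similarity is LSHable if it is the collision probability of a random hash function \cite{Broder,Charikar}. Some necessary conditions are known \cite{Charikar}, as are the transformations that preserve the property \cite{CK}, but deciding it is NP-hard even when the whole similarity matrix is given \cite{CKM}. For similarities between sets, that matrix is too large to read.

Berman and Blaschko \cite{BB} found that the common set similarities are LSHable exactly when they are supermodular, and proposed to study one property through the other. One of their motivations was algorithmic. Submodularity has $\ell_p$ testers whose query complexity does not depend on the domain \cite{BlaisB}, and they hoped for approximation schemes of the same kind for LSHability. They also asked for necessary and sufficient conditions for a metric supermodular similarity to be LSHable, and for a polynomial time construction of the hash \cite[Problem~2]{BB}.

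We settle the testing question, and answer the other two in approximate form, with the error averaged over pairs. The condition is local: a similarity is close to LSHable if and only if its restriction to a small random sample is. Supermodularity is not needed for this, nor for the construction.

In applications such as near duplicate detection, the mean similarity $\bar s$ of two random items is tiny. The hash that never produces a collision then has average error at most $\bar s$, so only errors well below $\bar s$ are informative. Our main theorem reaches error $\eta\bar s$ with $\tilde O(\eta^{-2}/\bar s)$ points. Up to logarithms, it suffices that the average bucket mate count in the sample would be about $\eta^{-2}$.

The closest earlier work is on sampling dense constraint satisfaction problems, which began with \cite{GGR}. The sample size for additive error $\eps$ was brought down to $O(\eps^{-4})$ in \cite{AFKK,RV}, and recently to $O(\eps^{-2})$ for Max-Cut \cite{BK,He} and for any fixed arity and alphabet \cite{BW}. Correlation clustering, the case of $\{0,1\}$-valued similarities, has estimators and local algorithms with $\poly(1/\eps)$ queries \cite{BGK}. Our additive bound is the counterpart of the $O(\eps^{-2})$ results. A bound of that kind needs $\eta^{-2}/\bar s^2$ points for error $\eta\bar s$, so the relative bound requires a different argument. Subsampling theorems for sparse instances \cite{BHHS,BDV} do not supply it, because the clustering instance that certifies the distance to LSHability can be dense however small $\bar s$ is. We use instead that small buckets have small fluctuations. As for lower bounds, $\tilde\Omega(\eps^{-4})$ queries (in our normalization) are needed by \emph{non-adaptive} testers of positive semidefiniteness \cite{BCJ}, and a cubic adaptive lower bound is known for Max-Cut \cite{He}.

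\subsection{Summary of Key Results}

Let $S$ be a similarity on a finite domain and $\mu$ a distribution on that domain. Write $d_p(S,\mu)$ for the $\ell_p(\mu\times\mu)$ distance from $S$ to the LSHable similarities, and $\mu_k$ for the empirical distribution of $k$ independent draws from $\mu$. We prove the following.
\begin{enumerate}
\item\label{key:sample} $\E|d_1(S,\mu_k)-d_1(S,\mu)|=O(\sqrt{\bar s/k}\,\log^2k)$. For $1\le p\le 2$ the expected error in $d_p$ is $O(\sqrt{\log k/k})$ (Theorem~\ref{thm:sample}).
\item LSHability has a non-adaptive $\ell_p$ tester with one-sided error for every finite $p\ge1$. For $p\le2$ it makes $\tilde O(\eps^{-4})$ queries (Corollary~\ref{cor:test}).
\item Both rates in key result~\ref{key:sample} are optimal up to logarithmic factors, the first for every order of $\bar s$ between $1/k$ and $1$ (Proposition~\ref{prop:tight}).
\item Every tester, even adaptive and with two-sided error, needs $\tilde\Omega(\eps^{-4})$ queries in the worst case (Theorem~\ref{thm:lower}). With $\mu$ uniform on singletons, this remains true for metric supermodular similarities (Proposition~\ref{prop:super}).
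\item Given $s\ge\max\{\bar s,\eps\}$, one can construct a hash family with $\ell_1$ error at most $d_1(S,\mu)+\eps$ that hashes a point with $O(s\eps^{-2}\log(2/\eps))$ queries. The preprocessing makes $\poly(1/\eps)$ queries and solves $2^{\poly(1/\eps)}$ small linear programs (Theorem~\ref{thm:construct}).
\end{enumerate}

Section~\ref{sec:open} describes what is left open, and Section~\ref{sec:prelim} gives definitions and the results that we quote. Sampling, lower bounds and the construction are treated in Sections~\ref{sec:sample}, \ref{sec:lower} and~\ref{sec:construct}.

\subsection{Open Problems}\label{sec:open}

Our guarantees are averages over pairs. They say nothing about a single worst pair, and do not give the exact characterization sought in \cite{BB}. Two questions remain within the average setting.

\begin{problem}[Queries when the mean similarity is small]
How many queries does an $\ell_1$ tester need under the promise $\bar s\le s$?
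\end{problem}
Our tester reads all pairs among $\tilde O(s/\eps^2)$ points. Proposition~\ref{prop:tight} shows that a one-sided tester needs about that many points, but the query bound of Theorem~\ref{thm:lower} matches only for constant $s$.

\begin{problem}[Supermodularity under the uniform distribution]
Can LSHability of supermodular similarities be tested with $O(\eps^{-4+c})$ queries, for some $c>0$, when $\mu$ is uniform on all subsets of the base set?
\end{problem}
Proposition~\ref{prop:super} excludes such a saving for testers that must handle every $\mu$.

\section{Distance to LSHability}\label{sec:prelim}

Throughout, $\X$ is a finite set, $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\begin{definition}[LSHability \cite{Charikar}]
A similarity is a symmetric function $S:\X^2\to[0,1]$ with $S(x,x)=1$. For a hash function $h$ on $\X$, let $P_h(x,y)=\mathbf 1[h(x)=h(y)]$. The set $\LSH$ of LSHable similarities is the convex hull of the $P_h$.
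\end{definition}
This view of an LSH as an average of clusterings is developed in \cite{NMS}. Every $P_h$ is positive semidefinite, hence so is every $L\in\LSH$.

\begin{definition}[Distance to LSHability]
For a distribution $\mu$ on $\X$ and independent $x,y\sim\mu$, put
$\langle F,G\rangle_\mu=\E F(x,y)G(x,y)$ and $\|F\|_{p,\mu}=(\E|F(x,y)|^p)^{1/p}$. Define
\[
d_p(S,\mu)=\min_{L\in\LSH}\|S-L\|_{p,\mu},\qquad \bar s=\|S\|_{1,\mu},\qquad
\opt(W,\mu)=\max_h\,\langle W,P_h\rangle_\mu .
\]
\end{definition}
An injective hash shows that $d_1(S,\mu)\le\bar s$. A hash on a subset extends to $\X$ by isolating the other points. Hence $d_p(S,\mu_k)$ depends only on the restriction of $S$ to the sample, and vanishes exactly when that restriction is LSHable.

\begin{definition}[Tester]
An $(\ell_p,\eps)$ tester samples from $\mu$ and queries values of $S$. With probability at least $2/3$, it accepts if $S\in\LSH$ and rejects if $d_p(S,\mu)\ge\eps$. It is one-sided if it always accepts when $S\in\LSH$.
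\end{definition}

\begin{lemma}[Witnesses]\label{lem:dual}
Let $1\le p\le2$ and $1/p+1/p'=1$. There is a symmetric $W$, zero on the diagonal, with $\|W\|_{p',\mu}\le1$ and $d_p(S,\mu)=\langle W,S\rangle_\mu-\opt(W,\mu)$. For $p=1$ we may take $|W|\le1$ everywhere.
\end{lemma}
\begin{proof}
Each $S-L$ is symmetric and zero on the diagonal. Its norm is therefore the maximum of $\langle W,S-L\rangle_\mu$ over those $W$ of the stated kind that vanish outside the support of $\mu\times\mu$. Exchange this maximum with the minimum over $L$ by the minimax theorem.
\end{proof}

We quote four standard results. In them, the $\sigma_i$ and $\sigma_{ib}$ are independent uniform signs.

\begin{fact}[Random hyperplanes \cite{Charikar}]\label{fact:simhash}
Let $Z$ be symmetric, with zero diagonal and entries $\pm1$ elsewhere. If $I+\delta Z\succeq0$, there is a two-bucket LSH with collision probability $\frac12+\frac{\arcsin\delta}{\pi}Z_{xy}$ for all $x\ne y$.
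\end{fact}

\begin{fact}[Contraction \cite{MZ,Maurer}]\label{fact:contr}
Let $v$ range over any set, and let the functions of $v$ below be bounded.
\begin{enumerate}
\item[(i)] If the $f_i:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then
\[\textstyle
\E\sup_v[H(v)+\sum_i\sigma_if_i(u_i(v))]\le\E\sup_v[H(v)+\sum_i\sigma_iu_i(v)].\]
\item[(ii)] If the $f_i:\mathbb R^n\to\mathbb R$ are $1$-Lipschitz for the Euclidean norm, then
\[\textstyle
\E\sup_v\sum_i\sigma_if_i(u_i(v))\le\sqrt2\,\E\sup_v\sum_{i,b}\sigma_{ib}\,u_i(v)_b.\]
\end{enumerate}
\end{fact}

\begin{fact}[Random matrices {\cite[Section~4.4]{Vershynin}}]\label{fact:norm}
A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ has operator norm at most $C(\sqrt n+u)$ with probability at least $1-4e^{-u^2}$.
\end{fact}

\begin{fact}[Burkholder's and Doob's inequalities \cite{Burkholder}]\label{fact:bdg}
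For a martingale with $X_0=0$ and $r\ge2$,
$\|\max_t|X_t|\|_r\le r\,\|(\sum_t(X_t-X_{t-1})^2)^{1/2}\|_r$.
\end{fact}

\section{LSHability of Random Samples}\label{sec:sample}

By Lemma~\ref{lem:dual}, we must show that no hash of the sample correlates with the witness much better than the best hash of the domain. We compare samples of sizes $2k$ and $k$ by gradually moving all weight onto a random half of the larger one. The derivative of the optimum along this path is a random signed sum, which we estimate first.

\subsection{Stable Hashes}

Fix $k\ge2$, $n=2k$, and a symmetric $n\times n$ matrix $B$ with zero diagonal. Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs and $\sigma_{k+i}=-\sigma_i$.

\begin{definition}[Stable configuration]
A configuration consists of a hash $h:[n]\to[n]$, weights $w\in[0,2]^n$ and a penalty $\theta\in[0,1]$. It determines
\[
m_b=\sum_{j:\,h(j)=b}w_j,\qquad g_b(i)=\sum_{j\ne i:\,h(j)=b}w_j(B_{ij}-\theta),\qquad
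\phi(i)=\max\{0,g_1(i),\dots,g_n(i)\}.
\]
It is stable if $\phi(i)=g_{h(i)}(i)$ for all $i$.
\end{definition}
Here $m_b$ is the mass of bucket $b$ and $g_b(i)$ is what $i$ gains from being in it. In a stable configuration no point prefers another bucket, or to be alone.

\begin{lemma}\label{lem:contr}
With the supremum taken over all configurations having $\theta=0$,
\[
\E\sup\sum_i\sigma_i\phi(i)\le C\sqrt{\log n}\,\sum_j\Big(\sum_iB_{ij}^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Treat $i\le k$ and $i>k$ separately, so that the signs are independent. The value $\phi(i)$ is a $1$-Lipschitz function of $(g_b(i))_b$. By Fact~\ref{fact:contr}(ii), each half contributes at most
\[
\sqrt2\,\E\sup_{h,w}\sum_jw_j\sum_i\sigma_{i,h(j)}B_{ij}\le2\sqrt2\sum_j\E\max_b\Big|\sum_i\sigma_{ib}B_{ij}\Big|.
\]
The usual bound for a maximum of $n$ subgaussian variables completes the proof.
\end{proof}

Lemma~\ref{lem:contr} ignores the sizes of the buckets. The next lemma charges each point only for the mass of its own bucket. Chaining over sampled approximations is classical, and is applied to maxima in \cite{FR}. The additional device here is to underestimate every bucket by its own sampling error, so that large buckets do not disturb the points that lie in small ones.

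\begin{lemma}\label{lem:chain}
Suppose $|B_{ij}|\le1$. There is a random variable $\Lambda=\Lambda(\sigma)\ge0$ with $\E\Lambda^2\le C\log^4n$ such that every stable configuration satisfies
\[
\sum_i\sigma_i\phi(i)\le\Lambda\sqrt{nD},\qquad\text{where } D=\sum_im_{h(i)} .
\]
\end{lemma}
\begin{proof}
Let $R$ be the power of two in $(2n,4n]$. For each $r\in\{1,2,4,\dots,R\}$ we approximate $\phi$ by a vector $\phi_r$ with a short description.

For each bucket with $m_b\ge r$, draw a list $J_b$ of $\lceil9(m_b/r)\log n\rceil$ of its members, independently with probabilities $w_j/m_b$. The numbers $(B_{ij}-\theta)\mathbf 1[i\ne j]$ lie in $[-2,1]$. By Hoeffding's inequality, their average over $j\in J_b$ differs from $g_b(i)/m_b$ by more than $\sqrt{r/m_b}$ with probability at most $2n^{-2}$. We may therefore fix a list for which this happens for no $i$. Let $\hat m_b=\lceil m_b\rceil$, let $\hat\theta$ be $\theta$ rounded down to a multiple of $1/(2n)$, and put
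\[
\hat g_b(i)=\frac{\hat m_b}{|J_b|}\sum_{j\in J_b}(B_{ij}-\hat\theta)\mathbf 1[i\ne j],\qquad
\phi_r(i)=\max\Big(\{0\}\cup\big\{\hat g_b(i)-4\sqrt{r\hat m_b}:m_b\ge r\big\}\Big).
\]
Then $|\hat g_b(i)-g_b(i)|\le\sqrt{rm_b}+2+1\le4\sqrt{rm_b}$, so $\phi_r\le\phi$. We claim that
\begin{equation}\label{eq:approx}
0\le\phi(i)-\phi_r(i)\le10\sqrt{r\,m_{h(i)}} .
\end{equation}
If $m_{h(i)}\ge r$, take $b=h(i)$ and use stability and $\hat m_b\le2m_b$. Otherwise stability gives $\phi(i)\le2m_{h(i)}\le2\sqrt{rm_{h(i)}}$, while $\phi_r(i)\ge0$.

The vector $\phi_r$ is determined by $\hat\theta$ and the pairs $(\hat m_b,J_b)$. As $\sum_bm_b\le2n$, these form a string of at most $C(n/r)\log n$ symbols from an alphabet of size $Cn$. So $\phi_r$ belongs to a set $\mathcal N_r$ that depends only on $B$ and $r$, with $\log|\mathcal N_r|\le C(n/r)\log^2n$. Let $\Gamma_r$ be the maximum of $|\sigma\cdot(u-u')|/\|u-u'\|_2$ over $u\in\mathcal N_r$ and $u'\in\mathcal N_{2r}$, with $0/0=0$. Each ratio is subgaussian with an absolute constant, so $\E\Gamma_r^2\le C(n/r)\log^2n$.

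No bucket has mass $R$, so $\phi_R=0$ and $\phi=(\phi-\phi_1)+\sum_{r<R}(\phi_r-\phi_{2r})$. By \eqref{eq:approx}, $\|\phi-\phi_1\|_2\le10\sqrt D$ and $\|\phi_r-\phi_{2r}\|_2\le15\sqrt{rD}$. The required inequality thus holds with
\[
\Lambda=10+15\sum_{r<R}\sqrt{r/n}\;\Gamma_r .
\]
There are $O(\log n)$ terms, each of $L_2$ norm $O(\log n)$.
\end{proof}

\subsection{From the Sample to the Domain}

Let $W:\X^2\to\mathbb R$ be symmetric with zero diagonal, and let $x_1,x_2,\dots$ be independent draws from $\mu$. The best value on a sample, with a penalty $\theta$ for each collision, has expectation
\[
\Psi_k(\theta)=\E\max_{h:[k]\to[k]}\frac1{k^2}\sum_{i\ne j}\big(W(x_i,x_j)-\theta\big)\mathbf 1[h(i)=h(j)].
\]

\begin{proposition}[Sampling a witness]\label{prop:witness}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $|W|\le1$ and $0<\eta\le1$, then $\Psi_k(\eta)\le\opt(W,\mu)+C\log^4k/(\eta k)$.
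\item[(b)] $\Psi_k(0)\le\opt(W,\mu)+C\|W\|_{2,\mu}\sqrt{\log k/k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
A hash of the indices may separate copies of the same point. Giving each point the bucket of an independently chosen random copy preserves the unpenalized value in expectation, since $W(x,x)=0$. Thus $\Psi_k(0)=\E\opt(W,\mu_k)$. As $\X$ is finite, the law of large numbers gives
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\Psi_k(0)=\opt(W,\mu).
\end{equation}

Let $n=2k$ and $B_{ij}=W(x_i,x_j)$, with $\sigma$ independent of the sample. Fix $\theta_0,\alpha\ge0$ with $\theta_0+\alpha\le1$. For $\tau\in[0,1]$ put $w_i=1+\tau\sigma_i$, $\theta=\theta_0+\alpha(1-\sqrt{1-\tau})$ and
\[
F(\tau)=\max_{h:[n]\to[n]}\sum_{i\ne j}w_iw_j(B_{ij}-\theta)\mathbf 1[h(i)=h(j)].
\]
At $\tau=1$, there are $k$ independent points of weight $2$ and the others have weight $0$. Hence
\[
\E F(0)=n^2\Psi_{2k}(\theta_0),\qquad\E F(1)=n^2\Psi_k(\theta_0+\alpha).
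\]
For $\tau<1$ all weights are positive. Moving $i$ to bucket $b$ changes the objective by $2w_i(g_b(i)-g_{h(i)}(i))$, and isolating $i$ changes it by $-2w_ig_{h(i)}(i)$. Every maximizer therefore gives a stable configuration.

The function $F$ is a maximum of finitely many absolutely continuous functions that are smooth on $(0,1)$. So it is absolutely continuous, and almost everywhere its derivative can be computed with a maximizer $h$ held fixed:
\begin{equation}\label{eq:deriv}
F'(\tau)=2\sum_i\sigma_i\phi(i)-\frac{\alpha M}{2\sqrt{1-\tau}},\qquad M=\sum_{i\ne j}w_iw_j\mathbf 1[h(i)=h(j)].
\end{equation}

(a) Since $\sum_iw_i=n$ and $w_i\ge1-\tau$, we have $D\le n+M/(1-\tau)$. For $\alpha>0$, Lemma~\ref{lem:chain} and maximization over $M\ge0$ give
\[
F'(\tau)\le2\Lambda n+2\Lambda\sqrt{\frac{nM}{1-\tau}}-\frac{\alpha M}{2\sqrt{1-\tau}}
\le2\Lambda n+\frac{2\Lambda^2n}{\alpha\sqrt{1-\tau}} .
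\]
Integrating and taking expectations,
\[
\Psi_k(\theta_0+\alpha)\le\Psi_{2k}(\theta_0)+\frac{C\log^4k}{\alpha k}.
\]
Apply this to the sample sizes $2^jk$, $j=0,1,\dots$, lowering the penalty from $\eta2^{-j/2}$ to $\eta2^{-(j+1)/2}$ at step $j$. The errors add up to at most
\[
\frac{C}{\eta k}\sum_{j\ge0}2^{-j/2}\log^4(2^jk)\le\frac{C\log^4k}{\eta k}.
\]
We conclude by \eqref{eq:limit}, because $\Psi_{2^jk}(\theta)\le\Psi_{2^jk}(0)$.

(b) Take $\theta_0=\alpha=0$. By \eqref{eq:deriv}, Lemma~\ref{lem:contr} and Jensen's inequality, $\Psi_k(0)-\Psi_{2k}(0)\le C\|W\|_{2,\mu}\sqrt{\log k/k}$. Sum over the sizes $2^jk$ and use \eqref{eq:limit}.
\end{proof}

\begin{theorem}[Samples determine the distance to LSHability]\label{thm:sample}
For every similarity $S$ on a finite set, every distribution $\mu$ and every $k\ge2$,
\begin{align}
\E\,|d_1(S,\mu_k)-d_1(S,\mu)|&\le C\log^2k\,\sqrt{\bar s/k},\label{eq:rel}\\
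\E\,|d_p(S,\mu_k)-d_p(S,\mu)|&\le C\sqrt{\log k/k}\qquad(1\le p\le2).\label{eq:add}
\end{align}
\end{theorem}
\begin{proof}
Write $d=d_p(S,\mu)$ and $\hat d=d_p(S,\mu_k)$, attained at $L^*$ and $\hat L$. If $d=0$ then $\hat d=0$, so assume $d>0$. Let $W$ be given by Lemma~\ref{lem:dual}. Then $\|W\|_{2,\mu}\le1$ and $\E\langle W,S\rangle_{\mu_k}=(1-1/k)\langle W,S\rangle_\mu$. H\"older's inequality, applied over the pair and the sample together, gives
\begin{equation}\label{eq:holder}
(\E\hat d^{\,p})^{1/p}\ge\E\langle W,S-\hat L\rangle_{\mu_k}\ge d-\frac1k-\Big(\E\langle W,\hat L\rangle_{\mu_k}-\opt(W,\mu)\Big).
\end{equation}

We first show that $(\E\hat d^{\,p})^{1/p}\ge d-\gamma$, where $\gamma$ is of the order of the right side of \eqref{eq:rel} or \eqref{eq:add}, respectively. For \eqref{eq:add}, use $\E\langle W,\hat L\rangle_{\mu_k}\le\Psi_k(0)$ and Proposition~\ref{prop:witness}(b).

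For \eqref{eq:rel}, observe that $\|\hat L\|_{1,\mu_k}\le\|S\|_{1,\mu_k}+\hat d\le2\|S\|_{1,\mu_k}$. Since $\hat L$ is an average of hashes,
\[
\E\langle W,\hat L\rangle_{\mu_k}\le\Psi_k(\eta)+\eta\,\E\|\hat L\|_{1,\mu_k}\le\Psi_k(\eta)+2\eta(\bar s+1/k).
\]
By \eqref{eq:holder} and Proposition~\ref{prop:witness}(a), $\E\hat d\ge d-2\eta\bar s-C\log^4k/(\eta k)$ for $0<\eta\le1$. If $\bar sk\ge\log^4k$, take $\eta=\log^2k/\sqrt{\bar sk}$. Otherwise $d\le\bar s\le\log^2k\sqrt{\bar s/k}$ and there is nothing to prove.

It remains to bound the fluctuations. The variable $U=\|S-L^*\|_{p,\mu_k}^p$ satisfies $U\ge\hat d^{\,p}$ and $\E U=(1-1/k)d^p$. It is an average of $k^2$ terms of second moment at most $d^p$, each independent of all but at most $4k$ of the terms. Its variance is thus at most $4d^p/k$, and $\E|U-d^p|\le3\sqrt{d^p/k}$. Therefore
\[
\E|\hat d^{\,p}-d^p|\le\E(U-\hat d^{\,p})+\E|U-d^p|\le pd^{p-1}\gamma+3\sqrt{d^p/k}.
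\]
Since $d^{p-1}|\hat d-d|\le|\hat d^{\,p}-d^p|$, we obtain $\E|\hat d-d|\le2\gamma+3d^{1-p/2}/\sqrt k$. Finally $d\le1$, and $d\le\bar s$ when $p=1$.
\end{proof}

\begin{corollary}[Testing LSHability]\label{cor:test}
Let $0<\eps\le1$. Draw $k$ points from $\mu$, query all pairs, and accept if the restriction of $S$ is LSHable. This is a one-sided $(\ell_p,\eps)$ tester for some
\begin{enumerate}
\item $k=O(s\eps^{-2}\log^4(2/\eps))$, if $p=1$ and $\max\{\bar s,\eps\}\le s\le1$;
\item $k=O(\eps^{-2}\log(2/\eps))$, if $1\le p\le2$;
\item $k=O(p\,\eps^{-p}\log(2/\eps))$, if $2<p<\infty$.
\end{enumerate}
In the first two cases $|d_p(S,\mu_k)-d_p(S,\mu)|<\eps$ with probability at least $2/3$.
\end{corollary}
\begin{proof}
Apply Markov's inequality to Theorem~\ref{thm:sample}. For $p>2$ use $d_p^p\le d_2^2$.
\end{proof}

The test is a linear program with one variable for each of the at most $k^k$ partitions of the sample.

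\begin{remark}
If $S$ is $\{0,1\}$-valued, then $\|S-L\|_{1,\mu}$ is affine in $L$, so $d_1$ is the normalized cost of an optimal correlation clustering. For any graph with $N$ vertices and average degree $\Delta\ge1$, \eqref{eq:rel} shows that $\tilde O(N/(\eta^2\Delta))$ uniformly random vertices determine the least number of disagreements to within $\eta$ times the number of edges.
\end{remark}

\subsection{The Sample Size is Nearly Optimal}

\begin{proposition}[Locally LSHable similarities]\label{prop:tight}
Let $2\le t\le k$ be powers of two, with $k$ sufficiently large. There is a similarity $S$ on $k^4$ points whose restriction to every $k$ points is LSHable and for which, under the uniform distribution $\mu$,
\[
\bar s=\Theta(t/k)\qquad\text{and}\qquad d_1(S,\mu)\ge c\sqrt{\frac{\bar s}{k\log k}} .
\]
\end{proposition}
\begin{proof}
Let $N=k^4$, and let $Z$ be a uniformly random symmetric $N\times N$ sign matrix with zero diagonal. By Fact~\ref{fact:norm}, Hoeffding's inequality and union bounds, we can fix $Z$ with two properties. All of its at most $N^t$ principal $t\times t$ submatrices have norm at most $1/\delta$, where $\delta=c/\sqrt{t\log k}$. All of the at most $N^N$ partitions satisfy $|\langle Z,P_h\rangle_\mu|\le C\sqrt{\log N/N}$.

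Put $\gamma=\arcsin(\delta)/\pi$, $\rho=(t-1)/(k-1)$ and $S(x,y)=\rho(\frac12+\gamma Z_{xy})$ for $x\ne y$. Then $\bar s=\Theta(t/k)$. Given $k$ points, split them uniformly at random into blocks of size $t$, and split each block in two by Fact~\ref{fact:simhash}. Two points share a block with probability $\rho$, so this is an LSH for the restriction. On the other hand, for every $L\in\LSH$,
\[
\|S-L\|_{1,\mu}\ge\langle Z,S-L\rangle_\mu\ge\rho\gamma\Big(1-\frac1N\Big)-C\sqrt{\frac{\log N}{N}}\ge\frac{c\sqrt t}{k\sqrt{\log k}} .\qedhere
\]
\end{proof}

Here $d_p(S,\mu_k)=0$ always, and $d_p\ge d_1$. So neither \eqref{eq:rel} nor, taking $t=k$, \eqref{eq:add} can be improved by more than logarithmic factors. Moreover, every one-sided tester that inspects at most $k$ points accepts this $S$.

\section{Query Complexity and Supermodularity}\label{sec:lower}

A tester might choose its pairs adaptively, and might reject without having found a violation. We show that this saves at most logarithmic factors in the worst case. The hard similarities are built from many random rank one terms, whose coefficients have matching moments in the LSHable case and in the far case. Matching moments by means of Chebyshev polynomials is a standard method; see for example \cite{WY}. The main task is to control adaptivity.

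\subsection{Adaptive Queries}

For $f:\{\pm1\}^m\to\mathbb R$ and $F\subseteq[m]$, write $z^F=\prod_{e\in F}z_e$ and $\hat f(F)=\E f(z)z^F$, with $z$ uniform. For a family $\F$ of sets, let $n_\F(G)$ be the number of its members contained in $G$. The next lemma is a variant of the Fourier growth bounds for decision trees \cite{Tal,SSW}, in which $\binom q\ell$ is replaced by a count that depends on the family.

\begin{lemma}\label{lem:fourier}
Let $m\ge3$ and let $f:\{\pm1\}^m\to[-1,1]$ be computed by a decision tree of depth $q\le m$. For every family $\F$ of $\ell$-element subsets of $[m]$,
\[
\Big|\sum_{F\in\F}\hat f(F)\Big|\le\big(6\log_2(m+1)\big)^\ell\max_{|G|=q}\sqrt{n_\F(G)} .
\]
\end{lemma}
\begin{proof}
We may assume that the tree always reads exactly $q$ distinct variables $e_1,\dots,e_q$. Let $z$ be uniform, $G_t=\{e_1,\dots,e_t\}$, and
\[
X_t^\F=\sum_{F\in\F,\ F\subseteq G_t}z^F,\qquad R_\F=\max_{0\le t\le q}\frac{|X^\F_t|}{\sqrt{n_\F(G_t)}}\qquad(0/0=0).
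\]
Given the leaf, the unread variables are uniform, so $\sum_{F\in\F}\hat f(F)=\E fX_q^\F$. It therefore suffices to show that $\|R_\F\|_r\le(6r)^\ell$ for $r=\log_2(m+1)$. This is clear for $\ell=0$.

For $\ell\ge1$, let $\F_e=\{F\setminus\{e\}:e\in F\in\F\}$ and $R_*=\max_eR_{\F_e}$. By induction $\|R_*\|_r\le m^{1/r}(6r)^{\ell-1}\le2(6r)^{\ell-1}$. We have $X_0^\F=0$ and
\[
X_t^\F-X_{t-1}^\F=z_{e_t}X_{t-1}^{\F_{e_t}},\qquad n_\F(G_t)-n_\F(G_{t-1})=n_{\F_{e_t}}(G_{t-1}).
\]
Hence $X^\F$ is a martingale, and its squared increments up to time $t$ sum to at most $R_*^2\,n_\F(G_t)$.

For $j=0,\dots,m$, let $X^{(j)}$ retain only the increments at times $t$ with $n_\F(G_t)\le2^j$. The set $G_t$ is known before $z_{e_t}$ is read, so $X^{(j)}$ is a martingale. Its squared increments sum to at most $2^jR_*^2$. If $2^{j-1}<n_\F(G_t)\le2^j$, then $X_t^\F=X_t^{(j)}$. Thus $R_\F\le\sqrt2\max_j2^{-j/2}\max_t|X_t^{(j)}|$, and Fact~\ref{fact:bdg} gives
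\[
\|R_\F\|_r\le\sqrt2\,(m+1)^{1/r}\,r\,\|R_*\|_r\le4\sqrt2\,r(6r)^{\ell-1}\le(6r)^\ell .\qedhere
\]
\end{proof}

\begin{lemma}[One rank one term]\label{lem:spike}
Let $N\ge3$, $|\lambda|\le1$, and let $u\in\{\pm1\}^N$ be uniform. Given $u$, assign to the pairs $\{x,y\}\subseteq[N]$ independent signs with means $\lambda u(x)u(y)$. A randomized algorithm that reads at most $q$ of the signs accepts with probability $\sum_\ell a_\ell\lambda^\ell$, where $|a_\ell|\le(Cq^{1/4}\log N)^\ell$.
\end{lemma}
\begin{proof}
By averaging, it is enough to consider a decision tree $f$. Regard a set $F$ of pairs as a graph. The mean of $z^F$ is $\lambda^{|F|}$ if all degrees of $F$ are even, and $0$ otherwise. So $a_\ell=\sum_{F\in\F}\hat f(F)$, where $\F$ consists of the graphs with $\ell$ edges and even degrees.

Each member of $\F$ is an edge-disjoint union of cycles, and there are at most $2^\ell$ possible sequences of cycle lengths. A graph $G$ with $q$ edges and adjacency matrix $A$ has at most $\operatorname{tr}A^i\le(\operatorname{tr}A^2)^{i/2}=(2q)^{i/2}$ cycles of length $i\ge3$. Hence $n_\F(G)\le2^\ell(2q)^{\ell/2}$, and Lemma~\ref{lem:fourier} applies.
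\end{proof}

\subsection{The Lower Bound}

\begin{lemma}[Matching moments]\label{lem:moments}
For each integer $t\ge1$ there are distributions $\pi_+$ on $[0,1]$ and $\pi_-$ on $\{-t^{-2}\}\cup[0,1]$ with the same first $t$ moments, such that $\pi_-(\{-t^{-2}\})\ge2/5$.
\end{lemma}
\begin{proof}
By the extremal property of the Chebyshev polynomial $T_t$, a polynomial $f$ of degree at most $t$ with $|f|\le1$ on $[0,1]$ satisfies $|f(-t^{-2})|\le T_t(1+2t^{-2})\le\cosh2<4$. The Hahn--Banach and Riesz theorems give nonnegative measures $\alpha,\beta$ on $[0,1]$, with masses $|\alpha|+|\beta|\le4$, such that $f(-t^{-2})=\int f\,d\alpha-\int f\,d\beta$ for all $f$ of degree at most $t$. Taking $f=1$ gives $|\alpha|=1+|\beta|$, so $|\alpha|\le5/2$. Let $\pi_+=\alpha/|\alpha|$ and $\pi_-=(\delta_{-t^{-2}}+\beta)/|\alpha|$.
\end{proof}

\begin{theorem}[Query lower bound]\label{thm:lower}
For every sufficiently small $\eps$ there is a base set $V$ such that, for every $p\ge1$, every $(\ell_p,\eps)$ tester for the uniform distribution on $\mathcal P(V)$ makes $\Omega(\eps^{-4}/\log^{44}(1/\eps))$ queries in the worst case. The tester may be adaptive and have two-sided error.
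\end{theorem}
\begin{proof}
Since $d_p\ge d_1$, we may take $p=1$. Let $N$ be the largest power of two with $N^{-1/2}\log^{-6}N\ge\eps$, and identify $\mathcal P(V)$ with $[N]$. Put
\[
t=2\log_2N,\qquad K=\lfloor N/\log^{10}N\rfloor,\qquad\lambda=N^{-1/2}\log^4N .
\]
Draw independently $u_1,\dots,u_K$ uniform in $\{\pm1\}^N$, and $\xi_1,\dots,\xi_K$, either all from $\pi_+$ or all from $\pi_-$. Let $H=\lambda\sum_j\xi_ju_ju_j^\top$. Let $Z$ be symmetric with zero diagonal, its entries above the diagonal being conditionally independent signs with means $H_{xy}$, truncated to $[-1,1]$ if necessary.

Since $\lambda^2K\le\log^{-2}N$, Hoeffding's inequality shows that, whatever the $\xi_j$,
\begin{equation}\label{eq:entries}
\Pr\Big[\max_{x\ne y}|H_{xy}|>\tfrac12\Big]\le N^2e^{-\log^2N/8}=o(N^{-2}).
\end{equation}
The same holds if one term of $H$ is omitted. The diagonal entries of $H$ are at most $\lambda K\le\sqrt N$ in absolute value. By Fact~\ref{fact:norm}, there is thus a constant $C_0$ such that $\|Z-H\|\le C_0\sqrt N$ with probability $1-o(1)$. Define
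\[
\delta=\frac1{C_0\sqrt N},\qquad\gamma=\frac{\arcsin\delta}\pi,\qquad S=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac12I+\gamma Z .
\]

\emph{Under $\pi_+$, $S$ is LSHable with probability $1-o(1)$.} Here $H\succeq0$, so $I+\delta Z\succeq0$ and Fact~\ref{fact:simhash} applies.

\emph{Under $\pi_-$, $d_1(S,\mu)\ge\eps$ with probability $1-o(1)$.} Let $J=\{j:\xi_j=-t^{-2}\}$ and $Q=\sum_{j\in J}u_ju_j^\top$. By Hoeffding's inequality, with probability $1-o(1)$,
\[
|J|\ge K/3,\qquad(u_j\cdot\mathbf 1)^2\le CN\log N,\qquad(u_j\cdot u_l)^2\le CN\log N,\qquad|Q_{xy}|\le C\sqrt{K\log N}
\]
for all $j\ne l$ and $x\ne y$. For $j\in J$ we then have
\[
u_j^\top Zu_j\le-\lambda N^2/t^2+C\lambda KN\log N+C_0N^{3/2}\le-cN^{3/2}\log^2N,
\]
and consequently
\begin{equation}\label{eq:negative}
u_j^\top Su_j\le-cN\log^2N\le-N .
\end{equation}
Every $L\in\LSH$ is positive semidefinite and agrees with $S$ on the diagonal. Hence
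\begin{equation}\label{eq:far}
\frac{KN}3\le\sum_{x\ne y}Q_{xy}(L-S)(x,y)\le C\sqrt{K\log N}\,N^2\|S-L\|_{1,\mu}.
\end{equation}
This gives $d_1(S,\mu)\ge cN^{-1/2}\log^{-11/2}N\ge\eps$.

\emph{The two cases cannot be told apart.} Suppose the tester makes $q\le cN^2/\log^{20}N$ queries. Change the laws of the $\xi_j$ from $\pi_+$ to $\pi_-$ one at a time. At step $j$, condition on the sum $H'$ of the other terms of $H$. By \eqref{eq:entries}, we may assume at a cost of $o(N^{-2})$ that $|H'_{xy}|\le1/2$ for $x\ne y$.

Each $Z_{xy}$ can now be simulated by tossing a fair coin, and returning either an independent sign of mean $2H'_{xy}$ or the sign from Lemma~\ref{lem:spike} with vector $u_j$ and parameter $2\lambda\xi_j$. Given $\xi_j$, the acceptance probability is therefore $\sum_\ell a_\ell(2\lambda)^\ell\xi_j^\ell$. If $c$ is small enough, our bound on $q$ gives $|a_\ell|(2\lambda)^\ell\le2^{-\ell}$. The first $t$ moments of $\xi_j$ are the same under both laws, so this step changes the acceptance probability by at most $2\sum_{\ell>t}2^{-\ell}+o(N^{-2})=O(N^{-2})$.

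The $K$ steps change it by $o(1)$ in total, whereas a tester must change it by $1/3-o(1)$. So a tester makes more than $cN^2/\log^{20}N=\Omega(\eps^{-4}/\log^{44}(1/\eps))$ queries.
\end{proof}

With Corollary~\ref{cor:test}, this shows that the query complexity of testing LSHability is $\tilde\Theta(\eps^{-4})$ for $1\le p\le2$.

\subsection{Metric Supermodular Similarities}

\begin{definition}[Metric supermodular similarity \cite{BB}]
A similarity $S$ on $\mathcal P(V)$ is metric supermodular if $1-S$ satisfies the triangle inequality and, for every $X$, the function $f_X(A)=S(X,X\triangle A)$ is non-increasing and supermodular. Supermodularity means that $f_X(A\cup\{a,b\})-f_X(A\cup\{a\})-f_X(A\cup\{b\})+f_X(A)\ge0$ for distinct $a,b\notin A$.
\end{definition}

\begin{proposition}[The lower bound survives supermodularity]\label{prop:super}
For a suitable base set $V$, with $\mu$ uniform on the singletons, the bound of Theorem~\ref{thm:lower} holds even if the similarity is promised to be metric supermodular.
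\end{proposition}
\begin{proof}
Take $N$, $\gamma$ and $S$ from the preceding proof, and now let $V=[N]$. Define a similarity $S^\circ$ on $\mathcal P(V)$ by $S^\circ(\{x\},\{y\})=S(x,y)$, with value $1/2$ on all other pairs of distinct sets. Put
\[
\tilde S(X,Y)=\tfrac14\,2^{-|X\triangle Y|}+\tfrac34S^\circ(X,Y).
\]
A query to $\tilde S$ reveals at most one value of $S$.

We may assume $\gamma\le1/128$. Then $1-\tilde S(X,Y)\in[1/3,2/3]$ for $X\ne Y$, which gives the triangle inequality. Also
\[
f_X(A)=2^{-|A|-2}+\tfrac38+\tfrac38\mathbf 1[A=\emptyset]+e_X(A),
\]
where $|e_X|\le\gamma$ and $e_X(A)=0$ unless $|A|=2$. The first three terms are non-increasing and supermodular. The last affects first and second differences at $A$ only if $|A|\le2$, and then by at most $2\gamma$. At such $A$, the differences of the first term have absolute value at least $1/64$. So $\tilde S$ is always metric supermodular.

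If $S$ has a two-bucket LSH, sending every non-singleton to an independent random bucket gives an LSH for $S^\circ$. Intersection with a uniformly random subset of $V$ is an LSH for $2^{-|X\triangle Y|}$. Hence $\tilde S\in\LSH$ with probability $1-o(1)$ under $\pi_+$.

On the singletons, $\tilde S$ is the matrix $\frac1{16}\mathbf 1\mathbf 1^\top+\frac3{16}I+\frac34S$. Under $\pi_-$, the first inequality in \eqref{eq:negative} and the bound on $u_j\cdot\mathbf 1$ give $u_j^\top\tilde Su_j\le-N$ for $j\in J$. So \eqref{eq:far} holds for $\tilde S$, and the rest of the proof is unchanged.
\end{proof}

\section{Constructing the Hash}\label{sec:construct}

We finally build a hash of the whole domain from oracle access. A point is compared with a few labelled landmarks, and receives the distribution over buckets that best explains those similarities. The plan of guessing the labels of a sample and extending them in stages is that of Goldreich, Goldwasser and Ron \cite{GGR}. We fit many hash functions at once, and the number of landmarks that a point consults does not depend on how many there are.

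\begin{theorem}[Hashing from a similarity oracle]\label{thm:construct}
There is a randomized algorithm that is given $0<\eps\le s\le1$, samples from $\mu$, and query access to a similarity $S$ with $\bar s\le s$. With probability at least $2/3$ it outputs a hash family whose collision probability $L$ satisfies
\[
\|S-L\|_{1,\mu}\le d_1(S,\mu)+\eps .
\]
The algorithm uses $\poly(1/\eps)$ samples and queries, and solves $2^{\poly(1/\eps)}$ linear programs of size $\poly(1/\eps)$. Hashing a point then takes $O(s\eps^{-2}\log(2/\eps))$ queries, one such linear program, and one evaluation of a pairwise independent function on $\X$.
\end{theorem}
\begin{proof}
Write $d=d_1(S,\mu)$. It suffices to reach error $d+O(\eps)$. Let $r$ be the power of two in $[1/\eps,2/\eps)$, and put
\[
T=r^2,\qquad\eta=\frac{\eps}{4s}\le\frac14,\qquad k=\Big\lceil\frac{\log(r+1)}{\eta\eps}\Big\rceil .
\]
A \emph{label} is a nonnegative $T\times r$ matrix with row sums at most $1$. Let $\mathcal D$ be the set of labels and $a\odot a'=\frac1T\sum_{t,b}a_{tb}a'_{tb}\in[0,1]$. For maps $v,v':\X\to\mathcal D$ put
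\[
\beta(v,v')=\E_{x,y\sim\mu}|S(x,y)-v(x)\odot v'(y)|.
\]
This is symmetric. We extend it bilinearly to formal linear combinations of maps, so that a convex combination stands for a random choice of map.

Draw $T$ hashes from an optimal LSH and send the buckets of each to independent uniform elements of $[r]$. The second operation changes collision probabilities by at most $1/r$, and the sampling changes them by at most $T^{-1/2}$ in expectation. So some map $v^*$, whose labels have a single $1$ in each row, satisfies $\beta(v^*,v^*)\le d+2\eps$.

\emph{An ideal construction.} Suppose that $v^*$ is known. We define maps $v_1,\dots,v_r$ in turn, together with the formal combinations $\omega_i=\frac1r(v_1+\dots+v_i)+(1-\frac ir)v^*$. At stage $i$, draw new landmarks $y_1,\dots,y_k\sim\mu$. Give $y_j$ the label $a_j=v(y_j)$, with $v$ drawn from $\omega_{i-1}$ independently for each $j$. For every $x\in\X$, let $v_i(x)$ be the solution, with a fixed rule for ties, of the linear program
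\[
\min_{a\in\mathcal D}\ \sum_{j=1}^k|S(x,y_j)-a\odot a_j| .
\]

Fix $x$ and the earlier stages, and let $s_x=\E_yS(x,y)$. For $a\in\mathcal D$, regard $u_a=a\odot a_j$ and $\ell_a=|S(x,y_j)-u_a|$ as functions of a labelled landmark. Write $\mathsf P$ for the mean of such a function and $\mathsf P_k$ for its average over the $k$ landmarks. Symmetrization with an independent second sample, followed by Fact~\ref{fact:contr}(i), gives
\[
\E\sup_a\big[(\mathsf P-\mathsf P_k)\ell_a-\eta(\mathsf P+\mathsf P_k)u_a\big]\le\frac2k\,\E\sup_a\sum_j(\sigma_j-\eta)\,a\odot a_j .
\]
The last supremum equals $\frac1T\sum_t\max\{0,\zeta_{t1},\dots,\zeta_{tr}\}$, where $\zeta_{tb}=\sum_j(\sigma_j-\eta)(a_j)_{tb}$. Entries of labels lie in $[0,1]$, so $\E e^{2\eta\zeta_{tb}}\le1$. Each maximum therefore has expectation at most $\log(r+1)/(2\eta)$, and the right side of the display is at most $\eps$.

Let $\hat a=v_i(x)$ and $\ell^*=\min_a\mathsf P\ell_a$. We have $\E\,\mathsf P_k\ell_{\hat a}\le\ell^*\le s_x$, the second inequality because $0\in\mathcal D$. Also $u_a\le\ell_a+S(x,\cdot)$. Hence
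\[
\E\,\mathsf P\ell_{\hat a}\le\ell^*+\eta\big(\E\,\mathsf P\ell_{\hat a}+3s_x\big)+\eps,
\qquad\text{so}\qquad
\E\,\mathsf P\ell_{\hat a}-\ell^*\le\frac{4\eta s_x+\eps}{1-\eta}.
\]
Since $\ell^*\le\mathsf P\ell_{v^*(x)}$, averaging over $x$ gives $\E\beta(v_i-v^*,\omega_{i-1})\le3\eps$. Now $\omega_i=\omega_{i-1}+(v_i-v^*)/r$ and $\beta(v_i-v^*,v_i-v^*)\le2$. Each stage thus raises $\E\beta(\omega_i,\omega_i)$ by at most $6\eps/r+2/r^2$, and
\[
\E\beta(\omega_r,\omega_r)\le d+10\eps .
\]

\emph{The hash.} Choose $t\in[T]$ uniformly. Use a pairwise independent function to assign to each $x$ a uniform element of $[r]\times[r^2]$. The first coordinate selects a stage $i$. The second draws a bucket from row $t$ of $v_i(x)$, with entries rounded down to multiples of $r^{-2}$. With the remaining probability, $x$ is isolated. Only the $k$ landmarks of stage $i$ are queried.

For $x\ne y$, the collision probability $L(x,y)$ is within $2/r$ of $r^{-2}\sum_{i,i'}v_i(x)\odot v_{i'}(y)$, and on the diagonal $L=S$. By convexity, $\E\|S-L\|_{1,\mu}\le d+12\eps$. This error is never below $d$, so by Markov's inequality it is at most $d+72\eps$ with probability at least $5/6$.

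\emph{Removing the knowledge of $v^*$.} The label of each of the $rk$ landmarks is either computed by an earlier stage or is one of the $r^T$ possible values of $v^*$. Trying all possibilities gives at most $(r+r^T)^{rk}=2^{\poly(1/\eps)}$ hash families, among them the ideal one. By Hoeffding's inequality, $\poly(1/\eps)$ new random pairs estimate all their errors within $\eps$, with probability at least $5/6$. For this we query each new pair, and each new point against every landmark. We output the family with the least estimated error.
\end{proof}

When $\X=\mathcal P(V)$, a random affine map over $\mathbb F_2$ serves as the pairwise independent function. Suppose that $S$ is LSHable and can be evaluated in polynomial time, and that $\mu$ can be sampled in polynomial time. For each fixed $\eps$, Theorem~\ref{thm:construct} then finds and evaluates a hash of average error at most $\eps$ in time polynomial in $|V|$.

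\end{document}
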